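# A Short Proof of Feature Recovery in Sparse Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Invariant Risk Minimization (SparseIRM) limits the number of features an invariant predictor may use. The main theorem of Zhou et al. (2022) says that, in a linear model with two environments, it selects exactly the invariant features from a sample whose size is logarithmic in the dimension. We give a short proof of this theorem. The key observation is that keeping the spurious coefficients costs at least as much in penalty as deleting them costs in risk. This handles all incorrect masks at once, and the scalar Bernstein inequality then transfers the result to the sample. The proof needs no matrix concentration, no estimate of regression coefficients and no union bound over masks. It also drops one of the five original assumptions and lowers the explicit dependence on the sparsity level from cubic to quadratic.

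## 1. Introduction

A predictor fitted to pooled data may rely on features whose relation to the label changes after deployment. Invariant Risk Minimization (IRM) (Arjovsky et al., 2019) tries to exclude such features by asking one predictor to be optimal in every training environment. Zhou et al. (2022) observed that overparameterization defeats this requirement, and proposed a budget of $K$ features. Their Theorem 1 states that $Q_1+Q_2\ln(d/\delta)$ samples per environment then identify the $K$ invariant features among $d$ candidates.

The original argument has two substantial parts:

- The population part bounds the penalty through a common eigenbasis of the design matrices, which need not exist. It then treats masks with and without spurious features separately.
- The statistical part estimates the pooled and the environment-wise regression coefficients for each mask. It uses matrix concentration and random design bounds from Hsu et al. (2012), followed by a union bound over masks.

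In this paper we replace both parts. In the population, we **delete the spurious coefficients of the pooled predictor** and use Pythagoras' theorem to show that the penalty pays for the deletion. In the sample, the objective is a linear combination of least squares minimum *values*, so the minimizers never have to be located.

Our contributions are the following:

- We prove the theorem from two short lemmas, importing only the scalar Bernstein inequality (Section 4 and Appendix A.1).
- We cover both the minimax penalty, which Zhou et al. analyze in their appendix, and the IRMv1 penalty of their main text (Corollary 1).
- We give explicit constants. The originally printed constants make the statement false, and our threshold for the penalty weight is sharp up to an absolute factor (Appendix B).

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\circ$ is the coordinatewise product. A vector is $K$-sparse if at most $K$ of its entries are nonzero. $\mathbb E^e$ and $\hat{\mathbb E}^e$ are the expectation and the sample mean in environment $e$.

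## 2. Related Work

### 2.1. Invariance and Feature Selection

Selection by invariance goes back to Peters et al. (2016). After Zhou et al. (2022), the closest work is Du & Banerjee (2025). They report the first correct non-asymptotic analysis of sparse IRM, with sample size polynomial in $K$ and logarithmic in $d$. We therefore claim no priority for noticing that the original analysis needs repair. We had access only to their abstract, so our step-by-step comparison is with Zhou et al.

Fan et al. (2024) prove selection consistency for least squares with a gradient penalty. Feng et al. (2026) treat generalized linear models under a sparsity constraint, and Zhang et al. (2026) penalize differences of coefficients and risks. These works cover more general models under identifiability conditions, and they also bound estimation errors. The principle of choosing the penalty weight so that heterogeneity outweighs the gain from spurious features appears in Fan et al. Differences of design matrices across environments are the basis of the Causal Dantzig (Rothenhäusler et al., 2019). Our Lemma 1 uses both ideas.

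### 2.2. Sparse Quadratic Forms

Our statistical step combines two standard devices. Entrywise control of a Gram matrix gives control of its sparse quadratic forms (van de Geer & Bühlmann, 2009, Section 10.1). A relative error bound on all residuals passes to the least squares minimum, as in sketched regression (Sarlós, 2006).

## 3. Sparse IRM in a Linear Model

### 3.1. Preliminaries

**[Settings].** We use the model of Zhou et al. (2022). Each environment $e\in\{1,2\}$ supplies $n$ i.i.d. copies of $(x,y)$, where $x=[x_{inv},x_s,x_r]\in\mathbb R^d$ and

$$
y=\gamma^\top x_{inv}+\epsilon_{inv},\qquad x_s=y\mathbf 1+\alpha^e\circ\epsilon_s,\qquad x_r=\epsilon_r .
$$

We make explicit the conventions behind the moment identities in their Appendix B.6.1. The four blocks $x_{inv},\epsilon_{inv},\epsilon_s,\epsilon_r$ are independent. The three noises are centered, $\epsilon_s$ has identity covariance, and $V:=\mathbb E\epsilon_{inv}^2>0$. The laws of the noises and the second moments of $x_{inv}$ do not depend on $e$.

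Let $K=d_{inv}\ge1$ be the number of invariant features. A mask $\Phi\in\{0,1\}^d$ is *feasible* if $\|\Phi\|_1\le K$, and $U_\Phi$ is the space of vectors supported on $\Phi$. The mask $\Phi_{inv}$ selects exactly $x_{inv}$.

**[Objective].** Put $\hat{\mathcal R}^e(v)=\hat{\mathbb E}^e(y-v^\top x)^2$. The loss analyzed by Zhou et al. (their Eq. (14), which has no intercept) is

$$
\hat{\mathcal L}_\lambda(\Phi)=\min_{v\in U_\Phi}\sum_e\Big(\hat{\mathcal R}^e(v)+\lambda\Big[\hat{\mathcal R}^e(v)-\min_{U_\Phi}\hat{\mathcal R}^e\Big]\Big).\tag{1}
$$

Symbols without hats denote the population versions.

### 3.2. Assumptions

We keep the standing eigenvalue bounds of Zhou et al., and need them only on feasible masks:

$$
\lambda_{min}\|v\|^2\le\mathbb E^e(v^\top x)^2\le\lambda_{max}\|v\|^2\quad\text{for all $K$-sparse $v$ and both $e$},\tag{2}
$$

where $\lambda_{min}>0$. The remaining assumptions are numbered as in their paper.

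**Assumption 1.** In each environment, $|x_j|\le\rho\,(\mathbb E^e x_j^2)^{1/2}$ almost surely for every $j$.

**Assumption 2.** $\mathbb E\exp(t\epsilon_{inv})\le\exp(t^2\sigma^2)$ for all real $t$.

**Assumption 3.** $|\gamma_i|\ge\bar\gamma>0$ and $\operatorname{Var}(x_{inv,i})\ge s$ for every $i$.

**Assumption 4.** For every spurious feature $j$ there is an $e$ with $|(\alpha_j^e)^2-\alpha_j^2|\ge\Delta>0$, where $\alpha_j^2=\frac12\sum_e(\alpha_j^e)^2$.

Assumption 1 is theirs restricted to masks with one feature. In Assumption 4 we restore a factor $\frac12$ missing from their definition of $\alpha_j^2$. Their moment identities require it, and the theorem is false without it (Appendix B). We do not use their Assumption 5, which concerns eigenvectors.

The cost of omitting an invariant feature is

$$
g:=\min\{\mathbb E(u^\top x_{inv})^2:\ u\in\mathbb R^K,\ u_i=\gamma_i\text{ for some }i\}.
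$$

By (2) and Assumption 3, $g\ge\bar\gamma^2\lambda_{min}>0$. If the invariant features are uncorrelated, then also $g\ge\bar\gamma^2s$.

## 4. Recovery of the Invariant Features

Define

$$
\lambda_0=\frac{\lambda_{max}^2}{\Delta^2},\qquad
\kappa=\max\Big\{\frac{4\sigma^2}{V},\ \frac{\rho^2\lambda_{max}}{\lambda_{min}},\ \frac{2\rho^2\lambda_{max}}{\Delta}\Big\}.
$$

**Theorem 1.** *Suppose that (2) and Assumptions 1–4 hold. Let $\lambda\ge\lambda_0$, $\delta\in(0,1)$ and*

$$
Q_2=720\,\kappa^2K^2(1+2\lambda)^2(1+V/g)^2,\qquad Q_1=Q_2\ln4 .
$$

*If $n>Q_1+Q_2\ln(d/\delta)$, then with probability at least $1-\delta$,*

$$
\hat{\mathcal L}_\lambda(\Phi_{inv})<2V+g\le\hat{\mathcal L}_\lambda(\Phi)\qquad\text{for all }\Phi\ne\Phi_{inv}\text{ with }\|\Phi\|_1\le K.\tag{3}
$$

The reason is as follows. Let $\beta$ be the pooled population predictor on an incorrect mask, and let $\beta_s$ be its spurious block. Setting $\beta_s$ to zero raises the total risk by at most $2\lambda_{max}\|\beta_s\|^2$, and the weighted penalty is at least this large. The resulting predictor uses no spurious feature. Because of the budget it also misses an invariant feature, so its risk is at least $V+g$ in each environment. The invariant mask has risk $V$ and no penalty.

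The same conclusion holds for the IRMv1 loss with weight $\mu$,

$$
\hat{\mathcal L}^{v1}_\mu(\Phi)=\min_{v\in U_\Phi}\sum_e\Big(\hat{\mathcal R}^e(v)+\mu\|\Phi\circ\nabla\hat{\mathcal R}^e(v)\|^2\Big).
$$

**Corollary 1.** *Let $\mu\ge\lambda_0/(2\lambda_{min})$, and suppose that the hypotheses of Theorem 1 hold with $\lambda=6\lambda_{max}\mu$. Then, with probability at least $1-\delta$, (3) holds with $\hat{\mathcal L}^{v1}_\mu$ in place of $\hat{\mathcal L}_\lambda$.*

**[Comparison with the Original Statement].** Theorem 1 has the original conclusion and the original form of sample size, under fewer assumptions. The $Q_2$ printed by Zhou et al. is the sum of a term of order $\lambda^2K^2$ and the term $8\rho^2K^3$. Ours has no cubic term, and both are quadratic in the inverse of the signal gap.

Our constants are not numerically smaller in every instance: $Q_2$ contains $\kappa$, and $\lambda_0$ can exceed the printed penalty weight. Appendix B shows that neither the printed weight nor the printed $Q_2$ can be kept.

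## 5. Limitations

Like the original theorem, ours assumes $K=d_{inv}$ and concerns the global minimizer of the objective. The population argument uses the fact that the second moments of the two environments differ only through the spurious noise levels. We do not claim that the dependence of $Q_2$ on $K$, $\lambda$ or $\kappa$ is optimal.

## 6. Conclusion

Feature recovery by SparseIRM follows from two facts. The penalty pays for deleting the spurious coefficients, and entrywise concentration preserves all sparse least squares values.

# Supplemental Material

Section A contains the complete proofs. Section B explains why the printed constants must change, and is not used in the proofs.

## A. Proofs

### A.1. Proof of Theorem 1

#### A.1.1. Preliminaries

Define the pooled and the separate least squares values

$$
P(\Phi)=\min_{U_\Phi}(\mathcal R^1+\mathcal R^2),\qquad S(\Phi)=\min_{U_\Phi}\mathcal R^1+\min_{U_\Phi}\mathcal R^2 .
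$$

By (1), both with and without hats,

$$
\mathcal L_\lambda=P+\lambda(P-S),\qquad 0\le S\le P\le\mathcal L_\lambda.\tag{4}
$$

For $a\in\mathbb R$ and $v\in\mathbb R^d$, put $b=a-\mathbf 1^\top v_s$. The model gives a decomposition into four terms that are orthogonal in $L^2$:

$$
ay-v^\top x=(b\gamma-v_{inv})^\top x_{inv}+b\,\epsilon_{inv}-(\alpha^e\circ v_s)^\top\epsilon_s-v_r^\top\epsilon_r.\tag{5}
$$

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Corollary 2.11, with variance factor $4n$ and scale $1$). If $W_1,\dots,W_n$ are i.i.d. and $\mathbb E|W_1|^q\le2\,q!$ for all integers $q\ge2$, then

$$
\Pr\Big(\Big|\frac1n\sum_iW_i-\mathbb EW_1\Big|>t\Big)\le2\exp(-nt^2/10)\qquad(0<t\le1).\tag{6}
$$

#### A.1.2. Technical Lemmas

**Lemma 1** (Population gap). *If $\lambda\ge\lambda_0$, then $\mathcal L_\lambda(\Phi_{inv})=2V$, and $\mathcal L_\lambda(\Phi)\ge2(V+g)$ for every other feasible $\Phi$.*

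*Proof.* When $v_s=0$, (5) gives

$$
\mathcal R^e(v)=V+\mathbb E\big((\gamma-v_{inv})^\top x_{inv}\big)^2+\mathbb E(v_r^\top\epsilon_r)^2.\tag{7}
$$

So $[\gamma,0,0]$ minimizes both risks on $U_{\Phi_{inv}}$ with value $V$. This proves the first claim.

Let $\mathcal R=(\mathcal R^1+\mathcal R^2)/2$. Only the third term of (5) has a second moment that depends on $e$. Hence

$$
\mathcal R^1(v)=\mathcal R(v)+v^\top Dv,\qquad\mathcal R^2(v)=\mathcal R(v)-v^\top Dv,
$$

where $D$ is diagonal, with entries $(\alpha_j^1)^2-\alpha_j^2$ on the spurious coordinates and $0$ elsewhere. Assumption 4 gives $\|Dv\|\ge\Delta\|v_s\|$.

Fix a feasible $\Phi\ne\Phi_{inv}$ and let $\beta$ minimize $\mathcal R$ on $U_\Phi$, so that $P=2\mathcal R(\beta)$. By Pythagoras' theorem and (2),

$$
\mathcal R(\beta+w)\le\mathcal R(\beta)+\lambda_{max}\|w\|^2\qquad(w\in U_\Phi).\tag{8}
$$

Take $w=D\beta/\lambda_{max}$, which lies in $U_\Phi$ because $D$ is diagonal. Then

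$$
\begin{aligned}
S&\le\mathcal R^1(\beta-w)+\mathcal R^2(\beta+w)\\
&=\mathcal R(\beta-w)+\mathcal R(\beta+w)-4w^\top D\beta\ \le\ P-2\|D\beta\|^2/\lambda_{max}.
\end{aligned}
$$

Since $\lambda\ge\lambda_0$, it follows that $\lambda(P-S)\ge2\lambda_{max}\|\beta_s\|^2$. Now apply (8) with $w=-[0,\beta_s,0]$:

$$
\mathcal L_\lambda(\Phi)\ge2\mathcal R(\beta)+2\lambda_{max}\|\beta_s\|^2\ge2\mathcal R([\beta_{inv},0,\beta_r]).
$$

A feasible mask other than $\Phi_{inv}$ omits an invariant feature, so some coordinate of $\beta_{inv}$ is zero. By (7), the right side is at least $2(V+g)$. $\square$

**Lemma 2** (Relative error). *Let $0<\eta\le1$ and $n\ge180(K\kappa/\eta)^2\ln(4d/\delta)$. With probability at least $1-\delta$,*

$$
|\hat{\mathbb E}^ef^2-\mathbb E^ef^2|\le\eta\,\mathbb E^ef^2
$$

*for both $e$ and all $f=ay-v^\top x$ with $a\in\mathbb R$ and $v$ $K$-sparse.*

*Proof.* By Assumption 1 and (2), every feature is bounded in absolute value by $M=\rho\sqrt{\lambda_{max}}$. For spurious $j$, Assumption 4 provides an $e$ with $(\alpha_j^e)^2\ge2\Delta$. The identity $\alpha_j^e\epsilon_{s,j}=\mathbb E^e[x_{s,j}\mid\epsilon_{s,j}]-\mathbb E^ex_{s,j}$ then gives $|\epsilon_{s,j}|\le M\sqrt{2/\Delta}$. Set

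$$
z=\Big[\frac{x_{inv}}M,\ \frac{\epsilon_{inv}}{2\sigma},\ \frac{\epsilon_s}{M\sqrt{2/\Delta}},\ \frac{\epsilon_r}M\Big]\in\mathbb R^{d+1}.
$$

Every coordinate satisfies $\mathbb E^ez_j^{2q}\le2\,q!$ for integers $q\ge1$. For $\epsilon_{inv}/(2\sigma)$, integrate the tail bound $\Pr(z_j^2>r)\le2\exp(-r)$, which follows from Assumption 2 and Markov's inequality. The other coordinates are bounded by $1$.

By Cauchy–Schwarz, (6) therefore applies to each product $z_jz_k$. Take $t=\eta/(3K\kappa)$, which is at most $1$ because $\kappa\ge\rho^2\ge1$. There are $(d+1)(d+2)\le6d^2$ choices of $e$ and $j\le k$. Outside an event of probability $12d^2\exp(-nt^2/10)\le\delta$,

$$
|\hat{\mathbb E}^ez_jz_k-\mathbb E^ez_jz_k|\le t\qquad\text{for all }e,j,k.
$$

In environment $e$, (5) expresses $f$ as $c^\top z$. The vector $c$ has at most $K$ nonzero entries in each block, and at most $2K+1\le3K$ in total. Orthogonality of the blocks, (2) and the definition of $\kappa$ give $\mathbb E^ef^2\ge\|c\|^2/\kappa$. Hence

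$$
|\hat{\mathbb E}^ef^2-\mathbb E^ef^2|\le t\|c\|_1^2\le3Kt\|c\|^2\le\eta\,\mathbb E^ef^2.\qquad\square
$$

#### A.1.3. Proof of the Main Theorem

*Proof.* Put $\theta=g/(2(V+g))$ and $\eta=\theta/(1+2\lambda)$. The assumed sample size is the one Lemma 2 requires for this $\eta$. On the event of that lemma,

$$
(1-\eta)\mathcal R^e\le\hat{\mathcal R}^e\le(1+\eta)\mathcal R^e
$$

on $U_\Phi$, for every feasible $\Phi$. Taking minima gives $|\hat P-P|\le\eta P$ and $|\hat S-S|\le\eta S$. By (4),

$$
|\hat{\mathcal L}_\lambda-\mathcal L_\lambda|\le(1+\lambda)\eta P+\lambda\eta S\le\theta\mathcal L_\lambda .
$$

Lemma 1 now yields, for every feasible $\Phi\ne\Phi_{inv}$,

$$
\hat{\mathcal L}_\lambda(\Phi_{inv})\le2V(1+\theta)<2V+g=2(V+g)(1-\theta)\le\hat{\mathcal L}_\lambda(\Phi).\qquad\square
$$

### A.2. Proof of Corollary 1

*Proof.* Work on the event just used, with $\lambda=6\lambda_{max}\mu$. There (3) holds for every weight in $[\lambda_0,\lambda]$, because a smaller weight permits a larger $\eta$.

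Fix a feasible mask and an environment. Let $H$ be the empirical second moment matrix of the selected features. Since $\eta\le\frac12$, Lemma 2 with $a=0$ places its eigenvalues in $[\lambda_{min}/2,\,3\lambda_{max}/2]$.

At displacement $h$ from the minimizer of $\hat{\mathcal R}^e$ on $U_\Phi$, the excess risk is $h^\top Hh$. The squared norm of the masked gradient is $4h^\top H^2h$, which lies between $2\lambda_{min}$ and $6\lambda_{max}$ times the excess risk. Thus

$$
\hat{\mathcal L}_{2\lambda_{min}\mu}\le\hat{\mathcal L}^{v1}_\mu\le\hat{\mathcal L}_{6\lambda_{max}\mu}.
$$

Apply (3) to the upper bound at $\Phi_{inv}$ and to the lower bound at every other feasible mask. $\square$

## B. Discussion of the Constants

**[Penalty Weight].** Let $x_1,x_2,\xi,\epsilon_s$ be independent uniform signs, and let $K=2$. For small $\tau>0$ and $0\le\Delta\le1$, put

$$
y=x_1+\tau^3x_2+\tau\xi,\qquad x_s=y+\alpha^e\epsilon_s,\qquad(\alpha^e)^2=2\pm\Delta .
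$$

Then $V=\tau^2$. Let $\Phi$ select $x_1$ and $x_s$, and write $r=\tau^2+\tau^6$. With spurious noise variance $a$, the least risk on this mask is

$$
\min_u\,\{(1-u)^2r+au^2\}=\frac{ra}{r+a}=r-\frac{r^2}{a}+O(r^3).
$$

Using $a=2$ for $P$ and $a=2\pm\Delta$ for $S$, we obtain

$$
\mathcal L_\lambda(\Phi)-\mathcal L_\lambda(\Phi_{inv})=\Big(\frac{\lambda\Delta^2}{4-\Delta^2}-1\Big)\tau^4+O\big((1+\lambda)\tau^6\big).
$$

Whenever this is negative, the law of large numbers shows that recovery fails with probability tending to $1$ as $n\to\infty$. There are three consequences.

1. The case $\Delta=0$ satisfies Assumption 4, with constant $2$, if the factor $\frac12$ is omitted. Recovery fails, so the factor is necessary.
2. For $\Delta>0$, every $\lambda<3/\Delta^2$ fails when $\tau$ is small, while (2) holds with $\lambda_{max}=5$. So $\lambda_0$ cannot be reduced by more than an absolute factor in general.
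3. The printed weight $2V\lambda_{max}^4/(K_sC^2\lambda_{min}\Delta^2)$ fails for $\Delta=1$ and any fixed $K_s>0$, because it is $O(\tau^2)$. Here $C$ is the constant of the original Assumption 5, a lower bound on the projection of $\mathbb E[(\Phi\circ x)y]$ on the eigenvectors associated with spurious features.

For the third point we check that $C$ and $\lambda_{min}$ stay bounded away from zero as $\tau\to0$. On the mask $\{x_1,x_s\}$, the design matrix tends to $\begin{pmatrix}1&1\\1&1+a\end{pmatrix}$. The vector of cross moments with $y$ tends to $(1,1)$, which is orthogonal to neither eigenvector. On the other feasible masks the limiting matrix is diagonal and positive, with distinct entries when $x_s$ is present, and $\mathbb E[x_sy]\to1$. The displayed matrices for different $a$ do not commute, which also shows that a common eigenbasis need not exist.

**[Sample Size].** Take $K=1$, one random feature and no spurious feature. Let $x_1/c$ and $x_2/c$ be independent uniform signs, and let $y=\tau x_1+c\,\xi$ with $\xi$ an independent standard Gaussian. For fixed $\lambda$ and $\tau$, the printed $Q_2$ tends to $8$ as $c\to\infty$.

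Exchanging $x_1$ and $x_2$ gives a second model, at Kullback–Leibler divergence $2n\tau^2$ over the $2n$ samples. Any test between two laws at divergence $k$ errs with probability at least $\frac14\exp(-k)$ under one of them (Tsybakov, 2009, Theorem 2.2). Letting $\delta\to0$ shows that every valid $Q_2$ is at least $1/(2\tau^2)$. This exceeds the printed value when $\tau<1/4$ and $c$ is large.
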